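# Planning with Hidden Information Is Doubly Exponential in the Horizon, and Polynomial Near a Blueprint

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-time planning lets an agent act well in a game that is too large to solve. When the state is observed, sparse sampling uses a number of simulator calls that is independent of the number of states and exponential in the horizon $H$. We determine the corresponding cost under hidden information, given a simulator that can also sample hidden histories from the posterior of a blueprint strategy. For two-player zero-sum games with two actions, at constant accuracy, the cost is $2^{2^{\widetilde\Theta(H)}}$. The lower bound is unconditional. Its construction also shows that a broad class of self-play methods needs $2^{\Omega(H/\log H)}$ iterations. The upper bound comes from a planner whose recursion depth is controlled by the allowed likelihood ratio to the blueprint rather than by $H$. At a fixed ratio and accuracy, its cost is polynomial in $H$, even in general-sum games with a fixed number of players.

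## 1 Introduction

Search at decision time is central to strong play in board and card games. Its basic theoretical justification is sparse sampling (Kearns et al., 2000; 2002). In a fully observed game with $A$ actions and horizon $H$, an $\epsilon$-optimal strategy can be executed with $(AH/\epsilon)^{O(H)}$ simulator calls per move, however many states there are.

Hidden information breaks this argument. The right action depends on what the opponent would do with each hand it might hold. That depends in turn on what we would do with hands that we do not hold. Subgame solving handles this regress by working on the common-knowledge closure of the current position (Burch et al., 2014; Moravčík et al., 2017; Brown and Sandholm, 2017), which can be enormous. Zhang and Sandholm (2021) and Sokota et al. (2024) identify this obstacle and develop methods that avoid the closure. Their guarantees concern safety or improvement relative to a blueprint. They do not give near-optimal play from an arbitrary blueprint at a size-independent cost.

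This leaves a basic question: *how does the cost of size-independent planning grow with the horizon when information is hidden?* We answer it up to a logarithmic factor in the top exponent. We make three contributions.

- **The horizon dependence.** For two-player zero-sum games with two actions and accuracy $1/3$, the optimal number $N(H)$ of calls per move satisfies
$$2^{2^{\Omega(H/\log H)}}\le N(H)\le 2^{2^{O(H)}}.$$
Hidden information thus costs one more exponential.
- **Polynomial cost near a blueprint.** Suppose that each of $n$ players may make any of its action sequences at most $C$ times as likely as the blueprint does. Our planner executes an $\epsilon$-coarse correlated equilibrium with $A(HK)^{O(K)}$ calls per move, where $K=\mathrm{poly}(C^n/\epsilon)$ does not depend on $H$. The guarantee extends to deviations with a bounded KL budget.
- **A lower bound for self-play.** Deterministic methods that use exact gradients and treat observation labels symmetrically need $2^{\Omega(H/\log H)}$ iterations, already in zero-sum games of size $2^{O(H)}$.

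### 1.1 Related Work

**Size-Independent Planning.** Regularization improves the accuracy dependence of sparse sampling (Grill et al., 2019; Meunier et al., 2025; Dam, 2026). These methods use a Bellman equation on observed states. Goldberg and Chen (2018) obtain a nesting depth independent of the horizon for optimal stopping. Jacob et al. (2022) use search regularized toward a blueprint in imperfect-information games.

**Lower Bounds in Games.** Fan et al. (2024) prove regret lower bounds in extensive-form games against adversarial payoffs, which do not constrain self-play. Peng and Rubinstein (2024) prove an iteration lower bound of $2^{\log^{1-o(1)}S}$ in general-sum games of size $S$, under a hardness assumption on PPAD. Our hard game adapts the bisection protocol of Feige and Kilian (1997), in which competing players are compared at secret points of low-degree curves. We replace the computation being refereed by a hidden linear functional, and prove that posterior sampling cannot recover the disputed value.

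**Algorithmic Ingredients.** We use the sequence form (von Stengel, 1996), online gradient ascent (Zinkevich, 2003) with one projection at a time (Nedić, 2011), and local simulation of an iterative algorithm (Parnas and Ron, 2007). Our ascent direction is a discrete analogue of the guidance of Takakura et al. (2026). As in their work, it is linear in the first variation of the objective, so lookahead samples estimate it without bias.

## 2 Preliminaries

### 2.1 Imperfect-Information Games

We consider finite extensive-form games with perfect recall and $n$ players. Each play contains at most $H$ player moves, each with at most $A$ actions. Chance moves may have any finite number of outcomes. At a terminal history $z$, player $i$ receives $u_i(z)\in[0,1]$. A two-player game is *zero-sum* if $u_2=1-u_1$.

A *blueprint* $\mu$ is a fully mixed behavior profile, such as uniform play. Let $P$ be the law of $z$ under $\mu$. Unless stated otherwise, expectations, inner products and norms refer to $L^2(P)$.

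Let $I_1,a_1,\dots,I_\ell,a_\ell$ be the information sets and actions of player $i$ along $z$. We identify a behavior strategy $\pi_i$ with its likelihood ratio
$$x_i(z)=\prod_{t=1}^{\ell}\frac{\pi_i(a_t\mid I_t)}{\mu(a_t\mid I_t)}.$$
Private randomization over strategies averages these ratios. The expected payoffs are
$$U_i(x)=\mathbb E\Big[u_i\prod_jx_j\Big],$$
and we use this formula for arbitrary functions $x_j$ as well.

For $C\ge2$, let $\mathcal X_i(C)$ be the set of strategies with $x_i\le C$ everywhere. Under the uniform blueprint, $\mathcal X_i(A^H)$ contains all strategies.

**Definition.** A random profile $x\in\prod_i\mathcal X_i(C)$ is a *$(C,\epsilon)$-equilibrium* if, for every $i$ and every $x_i'\in\mathcal X_i(C)$, the mean of $U_i(x_i',x_{-i})-U_i(x)$ is at most $\epsilon$.

This is an $\epsilon$-coarse correlated equilibrium of the game restricted to the sets $\mathcal X_i(C)$. In a zero-sum game, we call a strategy *$\epsilon$-optimal* if it secures the value minus $\epsilon$ against every opposing strategy.

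### 2.2 Planning with a Simulator

The simulator offers three calls.

- $\mathsf{Reset}$ samples the first decision history.
- $\mathsf{Step}(h,a)$ samples the next decision or terminal history.
- $\mathsf{Belief}(I)$ samples a history in the information set $I$ from its posterior under $P$.

A returned history comes with its prefixes, their information sets and blueprint probabilities, and the payoffs if it is terminal. Access is local, as in Yin et al. (2022): calls may refer only to histories and information sets already returned or met in actual play. A sample from $P(\cdot\mid I)$ or $P(\cdot\mid I,a)$ costs at most $H+1$ calls.

A *planner* is a randomized algorithm that is shown its player's information sets during a play and outputs an action at each. It may keep memory within the play. Its *cost* is the largest number of calls it makes for one move. Let $N(H)$ be the least cost of a planner that is $1/3$-optimal in every two-player zero-sum game with horizon $H$, two actions and the uniform blueprint.

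**Two Difficulties.** First, an information set has no value of its own, so backward induction is unavailable. Second, simulating $K$ iterations of a learning rule by nested sampling has cost exponential in $K$. A planner that is polynomial in $H$ therefore calls for an iteration count that depends on neither the size nor the depth of the game.

## 3 Proposed Method: Projected Lookahead

### 3.1 Ascent in the Geometry of the Blueprint

For a function $f$ on terminal histories, define
$$(\Pi_if)(z)=\sum_{t=1}^{\ell}\big(\mathbb E[f\mid I_t,a_t]-\mathbb E[f\mid I_t]\big),$$
where the sum runs over the moves of player $i$ along $z$.

**Proposition 1.** *The operator $\Pi_i$ is an orthogonal projection. Every strategy of player $i$ lies in $\mathcal A_i:=1+\operatorname{Range}\Pi_i$, and the projection of $f$ onto $\mathcal A_i$ is $1+\Pi_if$.*

The proof is in Appendix A. The proposition separates the constraints on a strategy into an affine constraint and the pointwise constraint $0\le x_i\le C$. Both projections are nonexpansive for every horizon, and both can be evaluated at a single history by sampling.

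Fix $\epsilon\in(0,1]$ and set
$$G=C^n,\quad \gamma=\frac\epsilon3,\quad K=\Big\lceil\frac{648\,n^2G^4}{\epsilon^3}\Big\rceil^2,\quad \lambda=K^{-1/2},\quad M=4H^2K^2. \tag{1}$$
Let $\operatorname{clip}$ denote truncation to $[\gamma,C-\gamma]$. Starting from $x_{i,0}=1$, we approximate the iteration
$$x_{i,k+1}\approx\operatorname{clip}\big(1+\Pi_i(x_{i,k}+\lambda g_{i,k})\big),\qquad g_{i,k}:=u_i\prod_{j\ne i}x_{j,k}.$$

### 3.2 Implementation from Samples

The procedure $\mathsf{Eval}(i,k,z)$ returns $1$ if $k=0$. Otherwise it performs the following steps, with fresh randomness in every call.

1. For each move $(I_t,a_t)$ of player $i$ along $z$, draw $M$ histories from $P(\cdot\mid I_t,a_t)$ and $M$ from $P(\cdot\mid I_t)$.
2. At each drawn history $z'$, compute
$$\mathsf{Eval}(i,k-1,z')+\lambda u_i(z')\prod_{j\ne i}\mathsf{Eval}(j,k-1,z').$$
3. Let $\bar f_t^+$ and $\bar f_t$ be the averages over the two groups. Return $\operatorname{clip}\big(1+\sum_t(\bar f_t^+-\bar f_t)\big)$.

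We *define* $x_{i,k}(z)$ as the mean of $\mathsf{Eval}(i,k,z)$. Step 2 is then unbiased for $x_{i,k-1}+\lambda g_{i,k-1}$, so errors do not compound through the recursion.

**Proposition 2.** *For every $i$ and every $x^*\in\mathcal A_i$ with values in $[\gamma,C-\gamma]$,*
$$\frac1K\sum_{k=0}^{K-1}\langle g_{i,k},x^*-x_{i,k}\rangle\le2\lambda G^2,\qquad \frac1K\sum_{k=0}^{K-1}\operatorname{dist}(x_{i,k},\mathcal A_i)^2\le5\lambda G.$$

Appendix B gives the proof. The iterates are only close to $\mathcal A_i$, so we must turn them into strategies without losing a factor of $H$.

Let $x$ take values in $[\gamma,C-\gamma]$. The strategy $\mathsf{Track}(x)$ keeps a number $d$, initially $1$. At an information set $I$, it obtains fresh estimates $\hat v(a)\in[\gamma,C-\gamma]$ of $\mathbb E[x\mid I,a]$. It sets $\bar v=\sum_a\mu(a\mid I)\hat v(a)$ and
$$d(a)=\begin{cases}\dfrac d{\bar v}\,\hat v(a),& d\le\bar v,\\[2mm] C-\dfrac{C-d}{C-\bar v}\,\big(C-\hat v(a)\big),& d>\bar v.\end{cases}$$
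It plays $a$ with probability $\mu(a\mid I)\,d(a)/d$ and replaces $d$ by $d(a)$.

**Proposition 3.** *If each estimate has mean absolute error at most $\delta$, then $\mathsf{Track}(x)$ is a strategy $\tilde x\in\mathcal X_i(C)$, and*
$$\|\tilde x-x\|^2\le\frac C\gamma\operatorname{dist}(x,\mathcal A_i)^2+2CH\delta.$$

This is proved in Appendix C.

### 3.3 Equilibrium Guarantee

*Projected Lookahead* draws one index $k$ uniformly from $\{0,\dots,K-1\}$, shared by the players. Player $i$ runs $\mathsf{Track}(x_{i,k})$. It obtains $\hat v(a)$ by averaging $\mathsf{Eval}(i,k,z)$ over $M$ draws $z\sim P(\cdot\mid I,a)$.

**Theorem 4.** *Projected Lookahead executes a $(C,\epsilon)$-equilibrium at cost*
$$A\,(HK)^{O(K)},\qquad K=O\big(n^4C^{8n}/\epsilon^6\big).$$
*In a two-player zero-sum game, a player who draws $k$ privately obtains a $2\epsilon$-optimal strategy of the game restricted to $\mathcal X_1(C)\times\mathcal X_2(C)$.*

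The proof is in Appendix D. The guarantee also covers deviations that are close to the blueprint only on average. Define the *KL cost* of a deviation $\pi_i$ as the expectation of $\sum_t\mathrm{KL}(\pi_i(\cdot\mid I_t)\,\|\,\mu(\cdot\mid I_t))$ when $\pi_i$ plays against the other players' planners.

**Corollary 5.** *Let $B\ge0$ and $C=2\exp(2(B+1)/\epsilon)$. No deviation with KL cost at most $B$ gains more than $2\epsilon$ against Projected Lookahead.*

Appendix E contains the proof.

**Remark.** Consider an explicitly given partially observable stochastic game with the uniform blueprint. Forward filtering and backward sampling implement $\mathsf{Belief}$ in polynomial time. For fixed $n$, $C$ and $\epsilon$, the planner therefore runs in polynomial time, with no assumption on observability or information sharing.

## 4 Lower Bounds

For unrestricted play, $C=A^H$ and the cost in Theorem 4 is doubly exponential. We now show that a second exponential is necessary.

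### 4.1 The Bisection Game

Fix $m\ge2$ and let $T=2^m$. Let $\mathbb F$ be the field with $q$ elements, where $q$ is the least power of two above $40m$. The game is specified by a finite-dimensional $\mathbb F$-vector space $V$, a point $y^*\in V$, and a linear functional $w$ with
$$b:=w(y^*)\in\{0,1\}.$$

**The deal.** Put $y_T=y^*$. For each *level* $t=1,\dots,T-1$, chance draws $s_t\in\mathbb F\setminus\{0\}$ and $y_t,r_t,e_t^1,e_t^2\in V$, all independently and uniformly. Let $F_t^i$ be the $V$-valued polynomial of degree at most two with quadratic coefficient $e_t^i$ and
$$F_t^1(s_t)=F_t^2(s_t)=y_t,\qquad F_t^1(0)=r_t,\qquad F_t^2(0)=y_{t+1}-r_t. \tag{2}$$
Player $i$ sees only its *hand* $F^i=(F_t^i)_{t<T}$.

**The play.** Player 1 first chooses a claim $c\in\{0,1\}$. A referee sets $(\mathrm{lo},\mathrm{hi})=(0,T)$ and privately sets $\rho=w(y_1)$. The following round is repeated $m$ times.

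1. The referee announces $t=(\mathrm{lo}+\mathrm{hi})/2$.
2. Each player $i$ privately submits, one bit at a time, a polynomial $p^i\in\mathbb F[X]$ of degree at most two.
3. If $p^1(s_t)=p^2(s_t)$, the referee sets $\mathrm{lo}=t$ and $\rho=p^1(0)+p^2(0)$. Otherwise it sets $\mathrm{hi}=t$ and $c=p^1(s_t)$.

Player 1 receives $1$ if $c=\rho$ at the end, and $0$ otherwise. A player observes only its hand, its own actions and the announced levels. The game has perfect recall, two actions and horizon $1+6m\log_2q=O(m\log m)$.

A player is *honest* if it always submits $w\circ F_t^i$.

**Lemma 6.** *If player 1 claims $b$ and is honest, it wins with probability at least $0.95$ against every opponent. If player 2 is honest, player 1 wins with probability at most $\Pr[\text{its initial claim is }b]+0.05$.*

The proof is in Appendix F. To play well, player 1 must thus determine $b$ before its first move.

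### 4.2 The Cost of Planning

**Theorem 7.** *For every planner of cost less than $2^{T-2}$, there is a bisection game, with the uniform blueprint, in which its strategy for player 1 is not $1/3$-optimal.*

We prove this in Appendix G. Each $\mathsf{Belief}$ call keeps one hand and redraws the other, so the hands seen by the planner form a forest. We show how to change $b$ without changing any observed payoff. The spare coefficient of a quadratic lets each hand shield its largest subtree from this change. Each level then halves the size of the affected subtrees, and the change vanishes before reaching level one.

**Corollary 8.** $\;2^{2^{\Omega(H/\log H)}}\le N(H)\le2^{2^{O(H)}}$.

*Proof.* For large $H$, the choice $m=\lfloor H/(7\log_2H)\rfloor$ gives horizon at most $H$, and Theorem 7 yields $N(H)\ge2^{2^m-2}$. For the upper bound, apply Theorem 4 with $n=2$, $C=2^H$ and $\epsilon=1/6$. ∎

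Every strategy in the bisection game has likelihood ratio at most $2q^{3m}$. Hence any bound of the kind in Theorem 4 must be at least $\exp(C^{\Omega(1/\log\log C)})$, already when $H=O(\log C)$.

### 4.3 The Iteration Complexity of Self-Play

Self-play reaches constant accuracy in logarithmically many iterations in matrix games (Freund and Schapire, 1999), and in $\mathrm{poly}(H,\log A)$ iterations in zero-sum Markov games (Yang and Ma, 2023). Neither rate extends to imperfect information for the following class of methods.

A *view* of a player is its complete sequence of information sets and actions in a play. Let $\pi_{-i}(z)$ be the product of the chance and opponent probabilities along $z$. A *first-order method* is a deterministic algorithm that initially knows only the two players' decision trees. In each round it proposes a strategy for each player. For every view $\sigma$ of player $i$, it then receives
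$$\sum_{z\in\sigma}\pi_{-i}(z)\qquad\text{and}\qquad\sum_{z\in\sigma}\pi_{-i}(z)u_i(z).$$
These numbers determine gradients, counterfactual values and action values.

The method is *symmetric* if each proposed strategy is invariant under every relabeling of that player's observations that preserves its decision tree and all its earlier feedback. With uniform initialization, this covers counterfactual regret minimization (Zinkevich et al., 2007), tabular policy gradient, and mirror descent or mirror prox with label-invariant regularizers. Optimism, averaging and adaptive step sizes are allowed.

**Theorem 9.** *For every $m\ge2$, there are two zero-sum games with two actions, horizon $O(m\log m)$ and $2^{O(m\log m)}$ terminal histories such that the following holds. Any symmetric first-order method that uses fewer than $2^m$ rounds fails, in one of the games, to output a $1/3$-optimal strategy for player 1.*

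Appendix H gives the proof. In games of size $S$, this is a lower bound of $S^{\Omega(1/\log\log S)}$ rounds.

## 5 Conclusion

Size-independent planning in imperfect-information games costs $2^{2^{\widetilde\Theta(H)}}$ simulator calls at constant accuracy. With a fixed likelihood-ratio budget relative to a blueprint, the cost is polynomial in $H$. We have not closed the factor $\log H$ in the top exponent of Corollary 8. We also do not claim that the powers of $C$ and $\epsilon$ in Theorem 4 are optimal.

## A Proof of Proposition 1

Pad the player's sequence of moves with dummy symbols to length $H$. Let $\mathcal F_t$ be generated by $I_1,a_1,\dots,I_t$, and let $\mathcal F_t^+$ also include $a_t$. By perfect recall, a genuine information set $I_t$ determines the earlier part of the sequence. Hence
$$\Pi_if=\sum_{t=1}^H\big(\mathbb E[f\mid\mathcal F_t^+]-\mathbb E[f\mid\mathcal F_t]\big).$$
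Since $\mathcal F_1\subseteq\mathcal F_1^+\subseteq\mathcal F_2\subseteq\cdots$, the summands are orthogonal projections with mutually orthogonal ranges. Their sum is therefore an orthogonal projection, and $\Pi_i1=0$.

For a behavior strategy, let $L_t$ be the product of its first $t$ action ratios, with $L_0=1$. Then $L_t$ is $\mathcal F_t^+$-measurable and $\mathbb E[L_t\mid\mathcal F_t]=L_{t-1}$. Thus $L_t-L_{t-1}$ lies in the range of the $t$-th summand, and $x_i-1\in\operatorname{Range}\Pi_i$. The same holds for mixtures. Finally, the projection of $f$ onto $\mathcal A_i$ is $1+\Pi_i(f-1)=1+\Pi_if$. ∎

## B Proof of Proposition 2

Drop the index $i$, and put $f_k=x_k+\lambda g_k$. Note that $0\le g_k\le C^{n-1}$ and $\lambda G\le1/10$.

The recursive calls are independent. Hence the argument of $\operatorname{clip}$ in $\mathsf{Eval}(i,k+1,z)$ has mean $1+\Pi f_k(z)$. Each quantity in Step 2 lies in $[0,2C]$, so this argument has variance at most $2HC^2/M\le C^2\lambda^4$. Since clipping is 1-Lipschitz,
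$$\big|x_{k+1}-\operatorname{clip}(1+\Pi f_k)\big|\le C\lambda^2$$
pointwise.

Let $D_k=\operatorname{dist}(f_k,\mathcal A)$. The functions $x_{k+1}$, $\operatorname{clip}(1+\Pi f_k)$ and $x^*$ take values in $[0,C]$, and clipping fixes $x^*$. Therefore
$$\begin{aligned}\|x_{k+1}-x^*\|^2&\le\|1+\Pi f_k-x^*\|^2+2C^2\lambda^2\\&=\|f_k-x^*\|^2-D_k^2+2C^2\lambda^2\\&\le\|x_k-x^*\|^2-2\lambda\langle g_k,x^*-x_k\rangle-D_k^2+3G^2\lambda^2.\end{aligned}$$
Summing, and using $K\lambda^2=1$ and $\|x_0-x^*\|\le G$, gives
$$2\lambda\sum_{k<K}\langle g_k,x^*-x_k\rangle+\sum_{k<K}D_k^2\le4G^2.$$
This implies the first claim.

For the second, take $x^*=1$. Since $|\langle g_k,1-x_k\rangle|\le G$, the average of $D_k^2$ is at most $4\lambda^2G^2+2\lambda G$. Also $\operatorname{dist}(x_k,\mathcal A)^2\le2D_k^2+2\lambda^2G^2$. Its average is thus at most $10\lambda^2G^2+4\lambda G\le5\lambda G$. ∎

## C Proof of Proposition 3

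If $d\in(0,C)$, both cases of the update give $d(a)\in(0,C)$ and $\sum_a\mu(a\mid I)d(a)=d$. The action probabilities are therefore well defined.

For the analysis, draw the estimates at all information sets in advance, and call this table $\xi$. Given $\xi$, the procedure is a behavior strategy. Let $d_t$ be the value of $d$ after $t$ moves, unchanged at dummy moves. The likelihood ratio telescopes to $d_H$. Hence $\tilde x=\mathbb E_\xi d_H\le C$.

Now take $z\sim P$ independently of $\xi$. In the notation of Appendix A, set
$$v_t=\mathbb E[x\mid\mathcal F_t],\quad v_t^+=\mathbb E[x\mid\mathcal F_t^+],\quad v_0^+=\mathbb Ex,\quad v_{H+1}=x.$$
Orthogonality of martingale differences gives
$$\operatorname{dist}(x,\mathcal A_i)^2=(\mathbb Ex-1)^2+\sum_{t=0}^H\mathbb E(v_{t+1}-v_t^+)^2. \tag{3}$$

For $v\in[\gamma,C-\gamma]$, define
$$\Phi(d,v)=\begin{cases}(d-v)^2/v,&d\le v,\\(d-v)^2/(C-v),&d>v.\end{cases}$$
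On the first branch, $\partial_v\Phi=1-d^2/v^2$ and $\partial_v^2\Phi=2d^2/v^3$. The second branch is its reflection under $(d,v)\mapsto(C-d,C-v)$, and both first derivatives vanish at $v=d$. Thus $\Phi(d,\cdot)$ is 1-Lipschitz and its derivative is $(2/\gamma)$-Lipschitz.

*Between moves.* Given $\xi$, the number $d_t$ is $\mathcal F_t^+$-measurable, where $\mathcal F_0^+$ is trivial. The increment $v_{t+1}-v_t^+$ has conditional mean zero. Taylor's inequality yields
$$\mathbb E\Phi(d_t,v_{t+1})\le\mathbb E\Phi(d_t,v_t^+)+\gamma^{-1}\mathbb E(v_{t+1}-v_t^+)^2.$$

*At a move.* If $d\le\bar v$, then $\Phi(d(a),\hat v(a))=(1-d/\bar v)^2\,\hat v(a)$. Averaging, and treating the other case by reflection, gives
$$\sum_a\mu(a\mid I)\,\Phi(d(a),\hat v(a))=\Phi(d,\bar v).$$
Replacing the estimates by their targets changes each side by at most $\delta$ in expectation. Hence
$$\mathbb E\Phi(d_t,v_t^+)\le\mathbb E\Phi(d_{t-1},v_t)+2\delta.$$

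Initially, $\Phi(1,\mathbb Ex)\le(\mathbb Ex-1)^2/\gamma$. Summing and using (3),
$$\mathbb E\Phi(d_H,x)\le\gamma^{-1}\operatorname{dist}(x,\mathcal A_i)^2+2H\delta.$$
The claim follows from $(d_H-x)^2\le C\,\Phi(d_H,x)$ and Jensen's inequality in $\xi$. ∎

## D Proof of Theorem 4

**Accuracy.** The estimates supplied to $\mathsf{Track}$ have mean absolute error at most $C/\sqrt M=C\lambda^2/(2H)$. Let $\tilde x_{j,k}$ be the resulting strategies. Propositions 2 and 3 give
$$\frac1K\sum_{k<K}\|\tilde x_{j,k}-x_{j,k}\|^2\le\frac{5\lambda GC}{\gamma}+C^2\lambda^2\le\frac{6\lambda G^2}{\gamma}. \tag{4}$$

Fix $x_i'\in\mathcal X_i(C)$ and let $x^*=(1-\gamma)x_i'+\gamma$. This is a mixture of $x_i'$ with the blueprint, so its payoff against any strategies is within $\gamma$ of that of $x_i'$. It lies in $\mathcal A_i$, and it takes values in $[\gamma,C-\gamma]$ because $C\ge2$.

On functions with values in $[0,C]$, the map $U_i$ is $G$-Lipschitz in each argument. Hence
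$$U_i(x_i',\tilde x_{-i,k})-U_i(\tilde x_k)\le\gamma+\langle g_{i,k},x^*-x_{i,k}\rangle+2G\sum_j\|\tilde x_{j,k}-x_{j,k}\|.$$
By Proposition 2, (4) and Cauchy–Schwarz, the average over $k$ is at most
$$\gamma+2\lambda G^2+2nG^2\sqrt{6\lambda/\gamma}.$$
Each term is at most $\epsilon/3$ by (1).

**The zero-sum case.** Let $\bar x_i$ be the average of the $\tilde x_{i,k}$, and let $\bar u$ be the average of $U_1(\tilde x_k)$. With extrema taken over the restricted sets, the two equilibrium inequalities give
$$\min_{x_2}U_1(\bar x_1,x_2)\ge\bar u-\epsilon\ge\max_{x_1}U_1(x_1,\bar x_2)-2\epsilon.$$
The maximum on the right is at least the value of the restricted game. The argument for player 2 is symmetric.

**Cost.** Let $Q_k$ be the largest number of simulator calls made by $\mathsf{Eval}$ at depth $k$. Then $Q_0=0$ and
$$Q_k\le2HM\,(H+1+nQ_{k-1}).$$
One move costs at most $AM(H+1+Q_K)=A(HK)^{O(K)}$. ∎

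## E Proof of Corollary 5

By Kuhn's theorem, it suffices to consider a behavior strategy $\pi_i$. Let $L_t$ be its running likelihood ratio. Call an action *bad* if it makes this ratio exceed $C/2$. Let $p_t$ be the probability that $\pi_i$ chooses a bad action at $I_t$.

Define $\pi_i'$ to follow $\pi_i$ until it either draws a bad action or reaches a move with $p_1+\dots+p_t>1$. It then switches permanently to the blueprint, starting with a fresh draw of the current action.

Along any fixed history, switches caused by a bad draw contribute at most $(C/2)\sum_tp_t\le C/2$ to the likelihood ratio of $\pi_i'$. Here the sum runs over the moves before the second condition applies. The remaining contribution, from a forced switch or from no switch, is at most $C/2$. Thus $\pi_i'\in\mathcal X_i(C)$.

Run $\pi_i$ against the other planners. Let $\tau$ be its first bad move, and put
$$\beta=\Pr[\tau<\infty]=\mathbb E\sum_{t\le\tau}p_t,$$
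with probabilities and expectations taken under this play. A switch requires $\tau<\infty$ or $\sum_{t\le\tau}p_t>1$. By Markov's inequality, it has probability at most $2\beta$.

If player $i$ uses the blueprint instead, $L_t$ is a nonnegative martingale of mean one. The event $\{\tau<\infty\}$ then has probability at most $2/C$. The KL cost is the divergence between these two laws of play, so data processing gives
$$B\ge\beta\log(C/2)-\log2.$$
Hence $2\beta\le\epsilon$. The payoffs of $\pi_i$ and $\pi_i'$ differ by at most $\epsilon$, and Theorem 4 applies to $\pi_i'$. ∎

## F Proof of Lemma 6

We first record a property of the deal. Write $j=3-i$, and let $F_T^i$ be the constant $y^*$.

**Lemma 10.** *The hand $F^i$, the secrets $s$ and the coefficients $e^j$ are independent and uniform. Given them, $F_t^j$ is determined by its quadratic coefficient $e_t^j$ and*
$$F_t^j(s_t)=F_t^i(s_t),\qquad F_t^j(0)=F_{t+1}^i(s_{t+1})-F_t^i(0). \tag{5}$$

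*Proof.* A polynomial of degree at most two is determined by its quadratic coefficient and its values at $0$ and $s_t\ne0$. By (2), for fixed $s$ the map $(y_t,r_t,e_t^i)_{t<T}\mapsto F^i$ is therefore a bijection. This gives independence and uniformity. Equation (5) restates (2). ∎

Suppose that player $j$ is honest. Then $p^j(s_t)=w(y_t)=w(F_t^i(s_t))$. The outcome of the comparison at level $t$ thus depends only on $s_t$ and on player $i$'s hand and answer.

No level is announced twice. By Lemma 10, $s_t$ is therefore uniform given everything that player $i$ knows when it answers at level $t$. If $p^i\ne w\circ F_t^i$, the comparison succeeds with probability at most $2/(q-1)$. Outside an event of probability $2m/(q-1)\le0.05$, both answers are honest in every successful comparison.

Outside that event, (2) shows that $\rho=w(y_{\mathrm{lo}+1})$ throughout. If player 1 is honest and claims $b$, then $c=w(y_{\mathrm{hi}})$ throughout. If player 2 is honest and the initial claim is not $b$, then $c\ne w(y_{\mathrm{hi}})$ throughout. At the end $\mathrm{hi}=\mathrm{lo}+1$, which proves both statements. ∎

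## G Proof of Theorem 7

The combinatorial step uses the heavy-path decomposition of Sleator and Tarjan (1983).

**Lemma 11.** *Consider a rooted tree with at most $2^{T-2}$ vertices. Each non-root vertex $v$ carries arbitrary nonzero elements $s_{v,1},\dots,s_{v,T-1}\in\mathbb F$. There are polynomials $p_{v,t}$ of degree at most two and scalars $\zeta_t(v)$ such that, for every non-root $v$ with parent $u$ and every $1\le t<T$,*
$$p_{u,t}(s_{v,t})=p_{v,t}(s_{v,t})=\zeta_t(v),\qquad p_{u,t}(0)+p_{v,t}(0)=\zeta_{t+1}(v), \tag{6}$$
*with $\zeta_T(v)=1$ and $\zeta_1(v)=0$.*

*Proof.* At each internal vertex, call one child with a largest subtree *heavy* and the other children *light*. Let $\kappa(v)$ count the light vertices on the path from the root to $v$. A light child has less than half of its parent's subtree, so $\kappa(v)\le T-2$.

Set $\zeta_T=1$. For $t=T-1,\dots,1$, process the vertices from the root downward. At the root, put $\rho_t=\zeta_t=0$. At a vertex $v$ with parent $u$, put
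$$\rho_t(v)=\zeta_{t+1}(v)-\rho_t(u),\qquad\zeta_t(v)=p_{u,t}(s_{v,t}).$$
Let $p_{v,t}$ be the polynomial of least degree that takes the following values:

- $\rho_t(v)$ at $0$;
- $\zeta_t(v)$ at $s_{v,t}$, if $v$ is not the root;
- $\zeta_t(v)$ at $s_{v',t}$, if $v$ has a heavy child $v'$.

The last two conditions are compatible even if their points coincide. The degree is at most two, and (6) holds. Two further properties follow from the construction:

(a) a heavy child has the same value of $\zeta_t$ as its parent;

(b) if $\rho_t(v)=\zeta_t(v)=0$, then $p_{v,t}=0$, so $\zeta_t$ vanishes at every child of $v$.

We show by induction on $j=0,\dots,T-2$ that $\zeta_{T-1-j}(v)=0$ whenever $\kappa(v)\le j$. For $j=0$, this is (a).

Let $j\ge1$ and $t=T-1-j$. The set $\{\kappa<j\}$ is closed under taking parents, and $\zeta_{t+1}$ vanishes on it by the induction hypothesis. Hence $\rho_t$ vanishes on it too. Now move down the tree within $\{\kappa\le j\}$, starting from $\zeta_t=0$ at the root. A heavy child inherits $\zeta_t=0$ by (a). A light child has its parent in $\{\kappa<j\}$, so it has $\zeta_t=0$ by (b).

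Taking $j=T-2$ gives $\zeta_1=0$ everywhere. ∎

*Proof of Theorem 7.* Let $V=\mathbb F^D$, with $D$ chosen below, and fix $y^*\ne0$. Draw $w$ uniformly among the linear functionals with $w(y^*)\in\{0,1\}$. Consider the planner's first move, whose input is player 1's hand. With every new deal produced by the simulator, we give the planner the entire deal and the value $w(y_1)$. It can then answer all $\mathsf{Step}$ calls itself.

**The calls form a forest.** Under the uniform blueprint, each comparison succeeds with probability $1/q$, given the deal, the earlier play and either one of the two answers. The probability of reaching an information set is therefore the same for all deals containing its hand.

Consequently, $\mathsf{Belief}$ draws a deal conditioned only on that hand. By Lemma 10, it draws fresh secrets and fresh quadratic coefficients, and forms the other hand by (5). The opponent's past actions are drawn from a law that does not involve $w$.

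Represent hands by vertices and deals by edges. The input hand is a root. A $\mathsf{Belief}$ call attaches a child to an existing vertex. A $\mathsf{Reset}$ call creates a new root with one child. With fewer than $2^{T-2}$ calls, every tree has at most $2^{T-2}$ vertices.

**Fresh vectors.** Call the coefficients of root hands, and the quadratic coefficients of all other hands, *fresh*. There are at most $R=3T2^{T-1}$ of them, and each is uniform in $V$ given the past. Let $\mathcal E$ be the event that they and $y^*$ are linearly independent. Then
$$\Pr[\mathcal E^c]\le\sum_{l=1}^Rq^{l-D}\le0.01$$
for sufficiently large $D$.

**An invisible change of $b$.** Fix a transcript in $\mathcal E$. Apply Lemma 11 to each tree, labeling each non-root vertex with the secrets of the deal that created it. By linear independence, there is a linear functional $w_0$ with $w_0(y^*)=1$ that sends every fresh vector to the corresponding coefficient of $p_{v,t}$.

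Let $F_{v,t}$ be the level-$t$ polynomial of hand $v$. We claim that $w_0\circ F_{v,t}=p_{v,t}$ for all $v$ and $t$. This holds at roots by definition. If it holds at the parent of $v$, then (5) and (6) show that the two polynomials agree at $0$ and at $s_{v,t}$. Their quadratic coefficients agree by definition, so they are equal.

In particular, $w_0(y_1)=\zeta_1(v)=0$ in every sampled deal.

Given the transcript and the planner's coins, $w$ is uniform among the allowed functionals that match the revealed values $w(y_1)$. Since $\mathbb F$ has characteristic two, the map $w\mapsto w+w_0$ permutes this set and flips $b$. Hence $b$ is uniform given any transcript in $\mathcal E$.

**Conclusion.** The initial claim equals $b$ with probability at most $0.51$ on average over $w$, and therefore for some fixed $w$. By Lemma 6, the planner earns at most $0.56$ against the honest opponent in that game, whereas the value is at least $0.95$. The difference exceeds $1/3$. ∎

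## H Proof of Theorem 9

Take $V=\mathbb F$, let $w$ be the identity, and let $y^*=b\in\{0,1\}$. Modify the bisection game so that player $i$ sees $F_t^i$ only when level $t$ is announced. Honest play remains possible and the opponent has less information, so Lemma 6 still holds.

Chance can now draw $(F_t^1,F_t^2,s_t)$ only at the announced levels, and $y_1$ at the end, each from its conditional law. The resulting tree has at most $2q^{13m+1}=2^{O(m\log m)}$ leaves. By Lemma 10, each player's decision tree is the same for $b=0$ and $b=1$.

Call a strategy or a feedback vector *$k$-limited* if it does not depend on the dealt polynomials at levels above $k$. Equivalently, it is invariant under all permutations of the possible polynomials at each such level. These permutations are relabelings of observations that preserve the decision tree.

**One round exposes at most one level.** Let $k\le T-2$, and fix a $k$-limited strategy for player $j=3-i$. We claim that the feedback of player $i$ is $(k+1)$-limited and does not depend on $b$.

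Fix a view $\sigma$ of player $i$, with levels $t_1,\dots,t_m$ and dealt polynomials $f_1,\dots,f_m$. Each of its two feedback values has the form
$$q^{-3m}\,\mathbb E\big[\Psi\mid F_{t_1}^i=f_1,\dots,F_{t_m}^i=f_m\big],$$
where the expectation is over the full deal. For the first value, $\Psi$ is the probability given the deal that the announcements are $t_1,\dots,t_m$ when player $i$ takes the actions in $\sigma$. For the second value, this event also requires that player $i$ wins.

Thus $\Psi$ depends on the deal only through $s$, $y_1$ and $F_1^j,\dots,F_k^j$. By (5), these are functions of $s$, $e^j$ and $F_1^i,\dots,F_{k+1}^i$. Since $k+1<T$, these functions do not involve $b$. By Lemma 10, $s$, $e^j$ and the polynomials $F_t^i$ are independent and uniform for both values of $b$. This proves the claim.

**Induction.** By symmetry, the first proposals are $0$-limited, and they are the same in both games. Suppose that the feedback from the first $k\le T-2$ rounds is $k$-limited and the same in both games. The next proposals are then the same in both games, and they are $k$-limited by symmetry. By the claim, their feedback is $(k+1)$-limited and the same in both games.

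The first $T-1$ rounds therefore coincide, and so does any output based on them. Player 1 makes its claim before observing anything, so for one value of $b$ the claim is correct with probability at most $1/2$. In that game, Lemma 6 bounds its payoff against the honest opponent by $0.55$, while the value is at least $0.95$. ∎
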